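\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[tbtags]{amsmath}
\usepackage{amssymb}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\name}{\textsf{HardNet++}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{\LARGE \bf The Cost of Satisfied Constraints:\\
Sharp Limits of HardNet++ on Convex Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iterative layers enforce constraints on the output of a neural network through a fixed number of correction steps. \name\ differs from the Levenberg-Marquardt method in one respect: constraints that already hold stay in its Jacobian. We determine the worst-case cost of this choice for convex constraints. We assume that the constraint map is $G$-Lipschitz, that the violation energy agrees near the initial sublevel set with a convex $L$-smooth function, and that the initial point lies within a fixed distance of the feasible set. For every constant damping $\varepsilon>L/2$, the worst energy after $K$ steps, over all dimensions, is $\Theta(K^{-\beta})$, where $\beta=4s/(1+s)^2<1$ and $s=\sqrt{1+G^2/\varepsilon}$. The layer can also multiply the distance to the feasible set by $\Theta(K^{(1-\beta)/2})$. The extremal examples have one violated constraint and $O(K^2)$ disk constraints that hold at every iterate. In contrast, we prove that Levenberg-Marquardt with $\varepsilon\ge 8L$ has rate $O(1/K)$ and increases the distance at most sixfold. No constant damping above $L/2$ closes this gap, since the best one gives $\Theta(\sqrt{\log K}/K)$. A logarithmically decreasing damping restores the rate $O(1/K)$.
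\end{abstract}

\section{INTRODUCTION}
Neural networks that replace optimization solvers or controllers must return feasible outputs. A common design appends a layer that corrects the raw prediction. Such a layer has two tasks. It should remove the violation in few iterations, because each one is paid for in training and at inference. It should also leave an accurate prediction close to its target. Euclidean projection onto a convex set does both, so it is natural to expect the same of an iterative layer when the constraints are convex.

HardNet \cite{hardnet} corrects affine constraints in closed form, moving parallel to those that already hold. DC3 \cite{dc3} handles inequalities by gradient steps. \name\ \cite{hardnetpp} applies a damped HardNet step to successive linearizations, and SnareNet \cite{snarenet} uses the same update. The step resembles that of Levenberg-Marquardt (LM) \cite{levenberg}. As \cite{hardnetpp} stresses, however, LM discards satisfied inequalities while \name\ keeps them. Experiments in \cite{screened} indicate that keeping them improves the objective value but can slow progress toward feasibility.

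The available guarantees depend on the global shape of the problem. In \cite{hardnetpp}, the violation decays exponentially at a rate proportional to a Polyak-\L ojasiewicz (P\L) constant $\mu$. Under the same condition, the layer amplifies the prediction error by $O(\mu^{-1/2})$ \cite{bae,screened}. For convex constraints with a Lipschitz Jacobian, \cite{snarenet} gives the rate $O(D^2/K)$, where $D$ is the largest distance to the feasible set over the initial sublevel set. Both $1/\mu$ and $D$ can be arbitrarily large for a prediction that is close to feasible. Classical variable-metric arguments that control the distance to a solution require the metrics to settle at a summable rate \cite{combettes,bonettini}, which is not known in advance for either method. None of these results separates \name\ from LM.

We show that the two methods have different worst-case exponents on convex constraints. The main difficulty is that the preconditioners cannot be chosen freely. They are generated by the constraints, whose gradients must be monotone along the trajectory. For LM, this restriction keeps the iterates close to the target. For \name, we construct convex constraints that are as harmful as any preconditioners with the same spectral bounds. Under the convexity, smoothness, and Lipschitz assumptions of Section~\ref{sec:upper}, we contribute the following:
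\begin{enumerate}
\item The exact dimension-free rate $\Theta(K^{-\beta})$ of \name\ for every constant damping $\varepsilon>L/2$. The lower bound uses $O(K^2)$ variables. It also gives the exact order $\mu^{-(1-\beta)/2}$ of error amplification under the P\L\ condition.
\item An $O(1/K)$ rate and a constant bound on error amplification for LM with $\varepsilon\ge8L$, both free of $\mu$, $D$, and $G$.
\item The exact rate $\Theta(\sqrt{\log K}/K)$ of \name\ under the best constant damping above $L/2$, and a damping schedule that removes the logarithm.
\end{enumerate}

\section{Problem Formulation}
We fix the network input and write $y_0\in\R^n$ for the raw output. For a continuously differentiable map $c:\R^n\to\R^m$ with Jacobian $J_c$, the feasible set is
\[
S=\{y: b^l\le c(y)\le b^u\}.
\]
As in \cite{hardnetpp}, the residual and the violation energy are
\begin{align*}
r(y)&=\mathrm{ReLU}(c(y)-b^u)-\mathrm{ReLU}(b^l-c(y)),\\
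V(y)&=\tfrac12\|r(y)\|^2,
\end{align*}
so that $\nabla V=J_c^\top r$. Row $i$ of the residual Jacobian $J_r$ equals row $i$ of $J_c$ if constraint $i$ is violated or is an equality, and is zero otherwise. The $\mu$-P\L\ condition is $\|\nabla V\|^2\ge2\mu V$. We assume it only where stated.

Along a sequence of iterates we write
\begin{gather*}
V_k=V(y_k),\quad r_k=r(y_k),\quad g_k=\nabla V(y_k),\\
\delta_k=y_{k+1}-y_k,\quad d_k=g_{k+1}-g_k.
\end{gather*}
We let $y^\star$ be any feasible point, such as the target of the network, and put $R=\|y_0-y^\star\|$. For a layer of depth $K$, we study the remaining energy $V_K$ and the error amplification $\|y_K-y^\star\|/R$.

\section{Damped Projection Methods}
\subsection{Keeping or Dropping Satisfied Constraints}
Both methods take the step
\[
\delta_k=-J_k^\top(J_kJ_k^\top+\varepsilon_kI)^{-1}r_k .
\]
\name\ uses $J_k=J_c(y_k)$ and LM uses $J_k=J_r(y_k)$. The damping is a constant $\varepsilon$ except in Lemmas~\ref{lem:basic} and~\ref{lem:drift} and Theorem~\ref{thm:taper}. Dividing $c$ and its bounds by $\sqrt\varepsilon$, and replacing the damping by $1$, preserves the iterates and divides $V$ by $\varepsilon$. We use this normalization in several proofs.

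\subsection{Characterization via Preconditioning}
In both cases $J_k^\top r_k=g_k$, so the step solves
\begin{equation}\label{eq:step}
(\varepsilon_kI+H_k)\delta_k=-g_k,\qquad H_k:=J_k^\top J_k .
\end{equation}
Each retained row resists motion along its own normal. For affine constraints, \name\ has a constant $H_k$ and is gradient descent in a fixed inner product. For curved constraints the inner product changes, and steps that lower $V$ may still lead away from $y^\star$. The question is how much of this drift can accumulate.

\section{Convergence Guarantees}\label{sec:upper}
We work with convex constraints and with the two assumptions of \cite{hardnetpp} other than the P\L\ condition.

\begin{assumption}\label{as:convex}
(Convexity) The set $S$ is nonempty. Each $c_i$ is either affine, or convex with $c_i>b_i^l$ everywhere.
\end{assumption}

\begin{assumption}\label{as:smooth}
($L$-Smoothness) On a neighborhood of $\Omega=\{y:V(y)\le V_0\}$, the energy $V$ agrees with a convex function $\tilde V:\R^n\to\R$ whose gradient is $L$-Lipschitz.
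\end{assumption}

Under Assumption~\ref{as:convex}, $V$ is convex, so Assumption~\ref{as:smooth} holds whenever $V$ is globally $L$-smooth. We allow the local form because \cite{hardnetpp} also needs smoothness only around the iterates. The convex set $\{\tilde V\le V_0\}$ contains $\Omega$ as a relatively open and closed subset. It therefore equals $\Omega$, and $\min\tilde V=0$. For iterates in $\Omega$, \cite[Theorem 2.1.5]{nesterov} gives
\begin{gather}
V_k-V_{k+1}\ge-g_{k+1}^\top\delta_k+\tfrac1{2L}\|d_k\|^2,\label{eq:smooth1}\\
\|d_k\|^2\le L\,d_k^\top\delta_k,\qquad \|g_k\|^2\le2LV_k.\label{eq:smooth2}
\end{gather}

\begin{assumption}\label{as:lip}
(Lipschitz Constraints) The map $c$ is $G$-Lipschitz, where $G>0$.
\end{assumption}

This gives $H_k\preceq G^2I$. Lemma~\ref{lem:basic} records consequences of the first two assumptions for both methods.

\begin{lemma}\label{lem:basic}
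Under Assumptions~\ref{as:convex} and~\ref{as:smooth}, for all $y,y'$,
\begin{gather}
\nabla V(y)^\top(y-y^\star)\ge2V(y),\label{eq:star}\\
\|r(y)-r(y')\|^2\le(\nabla V(y)-\nabla V(y'))^\top(y-y').\label{eq:res}
\end{gather}
If all $\varepsilon_k>L/2$, the iterates stay in $\Omega$ and
\begin{equation}\label{eq:descent}
V_k-V_{k+1}\ge\Big(1-\frac{L}{2\varepsilon_k}\Big)\delta_k^\top(\varepsilon_kI+H_k)\delta_k .
\end{equation}
\end{lemma}
\begin{proof}
Either $c_i$ is affine, or it is convex and $r_i\ge0$. In both cases
\[
r_i(y)\nabla c_i(y)^\top(y-y')\ge r_i(y)\,(c_i(y)-c_i(y')).
\]
For $y'=y^\star$ the right side is at least $r_i(y)^2$, which gives \eqref{eq:star}. For \eqref{eq:res}, add the same inequality with $y$ and $y'$ exchanged, and use that $r_i$ is a nondecreasing $1$-Lipschitz function of $c_i$. Finally, if $y_k\in\Omega$, the quadratic upper bound for $\tilde V$ and \eqref{eq:step} give \eqref{eq:descent} for $\tilde V$. Hence $y_{k+1}\in\Omega$, where $\tilde V=V$.
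\end{proof}

The next lemma treats $H_k\delta_k$ as an error in a gradient step. Put $T_k=\sum_{j\le k}1/\varepsilon_j$ and
\[
\Psi_N=\Big(\|y_N-y^\star\|^2+2\sum_{k<N}V_k/\varepsilon_k\Big)^{1/2}.
\]

\begin{lemma}\label{lem:drift}
Under Assumptions~\ref{as:convex} and~\ref{as:smooth}, suppose $\varepsilon_k\ge L$ and $H_k\preceq\varepsilon_kI$ for $k<N$. Then $V_N\le\Psi_N^2/(2T_{N-1})$ and
\[
\Psi_N\le R+\sum_{k<N}\frac{\|H_k\delta_k\|}{\varepsilon_k},\qquad
\sum_{k<N}\frac{T_k\|g_k\|^2}{\varepsilon_k}\le2\Psi_N^2 .
\]
\end{lemma}
\begin{proof}
The first claim holds because $V_k$ is nonincreasing. By \eqref{eq:smooth2} and \eqref{eq:star},
\[
\|y_k-g_k/\varepsilon_k-y^\star\|^2\le\|y_k-y^\star\|^2-2V_k/\varepsilon_k .
\]
Together with \eqref{eq:step} and the triangle inequality, this gives $\Psi_{k+1}\le\Psi_k+\|H_k\delta_k\|/\varepsilon_k$. For the last claim, \eqref{eq:descent} gives $\|g_k\|^2/\varepsilon_k\le4(V_k-V_{k+1})$. Multiply by $T_k$ and sum by parts.
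\end{proof}

For LM the errors are summable. The reason is that the derivative of a violated convex constraint along the trajectory is controlled by two consecutive differences of its residual.

\begin{theorem}\label{thm:lm}
Under Assumptions~\ref{as:convex} and~\ref{as:smooth}, LM with $\varepsilon\ge8L$ satisfies, for every $K\ge1$,
\[
V_K\le\frac{18\,\varepsilon R^2}{K},\qquad\|y_K-y^\star\|\le6R .
\]
\end{theorem}
\begin{proof}
Normalize $\varepsilon=1$ and enlarge $L$ to $1/8$. By \eqref{eq:res}, $r$ is $\sqrt L$-Lipschitz near $\Omega$, so $\|J_k\|\le\sqrt L$ and Lemma~\ref{lem:drift} applies. Put $p_k=\|J_k\delta_k\|$ and $\alpha_k=(d_k^\top\delta_k)^{1/2}$. By \eqref{eq:smooth2} and \eqref{eq:res},
\[
\|r_{k+1}-r_k\|\le\alpha_k,\qquad\|d_k\|\le\sqrt L\,\alpha_k ,
\]
and also $\|H_k\delta_k\|\le\sqrt L\,p_k$.

If $r_i(y_k)>0$ or constraint $i$ is an equality, then for all $y$,
\[
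\nabla c_i(y_k)^\top(y-y_k)\le r_i(y)-r_i(y_k).
\]
If $r_i(y_k)<0$, then $c_i$ is affine and the reverse inequality holds. For $k\ge1$, take $y=y_{k+1}$ and $y=y_{k-1}$. Each retained entry of $J_k\delta_k$ then lies between the corresponding entries of
\[
r_{k+1}-r_k\quad\text{and}\quad r_k-r_{k-1}+J_k(\delta_k-\delta_{k-1}).
\]
Since $\delta_k-\delta_{k-1}=-d_{k-1}-H_k\delta_k+H_{k-1}\delta_{k-1}$,
\[
p_k\le\alpha_k+\alpha_{k-1}+L(\alpha_{k-1}+p_k+p_{k-1}).
\]
Write $[p]^2=\sum_{k<K}(k+1)^2p_k^2$, and likewise for $\alpha$. Delaying a sequence by one index at most doubles this norm. Hence $[p]\le p_0+\frac{13}4[\alpha]+\frac38[p]$, that is,
\begin{equation}\label{eq:pa}
[p]\le1.6\,p_0+5.2\,[\alpha].
\end{equation}

Next, substituting $g_k=-\delta_k-H_k\delta_k$ gives
\begin{align*}
\|g_{k+1}\|^2-\|g_k\|^2&=2d_k^\top g_k+\|d_k\|^2\\
&\le-(2-L)\alpha_k^2+2L\alpha_kp_k .
\end{align*}
Let $\Sigma^2=\sum_{k<K}(k+1)\|g_k\|^2$. Multiplying by $(k+1)^2$ and summing gives
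\[
\tfrac{15}8[\alpha]^2\le\tfrac14[\alpha][p]+2\Sigma^2 .
\]
We have $p_0\le\sqrt L\|g_0\|\le\frac38\Sigma$, so \eqref{eq:pa} turns this into $0.575[\alpha]^2\le0.15[\alpha]\Sigma+2\Sigma^2$. Thus $[\alpha]\le2\Sigma$ and $[p]\le11\Sigma$.

Lemma~\ref{lem:drift} gives $\Sigma\le\sqrt2\,\Psi_K$. By Cauchy-Schwarz,
\[
\sum_{121\le k<K}\|H_k\delta_k\|\le\frac{\sqrt L\,[p]}{11}\le\frac{\Psi_K}2 .
\]
Each earlier term is at most $L\|g_k\|\le L\sqrt{2LV_0}\le L^2R$, so those terms sum to at most $2R$. Therefore $\Psi_K\le3R+\Psi_K/2$. Both claims follow from $\Psi_K\le6R$.
\end{proof}

A satisfied constraint has zero residual however fast it changes, so this argument fails for \name. We use only the spectral bounds instead. As in \cite{lessard}, we write them as a quadratic inequality and combine it with those for $V$. Define
\[
s=\sqrt{1+G^2/\varepsilon},\qquad\beta=\frac{4s}{(1+s)^2}\in(0,1).
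\]
For example, $\beta=3/4$ if $G^2=8\varepsilon$, and $\beta<1/3$ if $G^2=99\varepsilon$.

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:convex}--\ref{as:lip}, \name\ with $\varepsilon>L/2$ satisfies, for every $K\ge1$,
\[
V_K\le A\varepsilon R^2K^{-\beta},\qquad\|y_K-y^\star\|^2\le9AR^2K^{1-\beta},
\]
where $A=s^4/(1-L/(2\varepsilon))$.
\end{theorem}
\begin{proof}
Normalize $\varepsilon=1$, so that $L<2$. The matrix $H_k(G^2I-H_k)$ is positive semidefinite. By \eqref{eq:step}, this gives $(g_k+\delta_k)^\top(g_k+s^2\delta_k)\le0$, or equivalently
\[
\|w_k\|^2\le-g_k^\top\delta_k,\qquad w_k:=\frac{g_k+s\delta_k}{s-1}.
\]
Use \eqref{eq:smooth1} with $2$ in place of $L$, and add to its right side the term $(\frac12\|d_k\|^2-d_k^\top\delta_k)/(s-1)$, which is nonpositive by \eqref{eq:smooth2}. Since $s\delta_k=(s-1)w_k-g_k$, we obtain
\[
V_k-V_{k+1}\ge\|w_k-\tfrac12d_k\|^2+\frac{\|g_{k+1}\|^2-\|g_k\|^2}{2(s-1)} .
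\]
Thus $U_k:=V_k+\|g_k\|^2/(2(s-1))$ satisfies
\begin{equation}\label{eq:U}
\|w_k-\tfrac12d_k\|^2\le U_k-U_{k+1}.
\end{equation}

Let $z_k=y_k-y^\star-\frac{s-1}{2s}g_k$. A direct computation and \eqref{eq:star} give
\begin{gather*}
z_{k+1}=(z_k-g_k/s)+\tfrac{s-1}s(w_k-\tfrac12d_k),\\
\|z_k-g_k/s\|^2\le\|z_k\|^2-(4V_k-\|g_k\|^2)/s .
\end{gather*}
Apply $\|u+v\|^2\le\|u\|^2/\theta_k+\|v\|^2/(1-\theta_k)$ to $z_{k+1}$, with $\theta_k=(k+\beta)/(k+1)$. Using \eqref{eq:U} and $(s-1)^2/(4s)=(1-\beta)/\beta$, we get
\begin{multline*}
\theta_k\tfrac s4\|z_{k+1}\|^2\le\tfrac s4\|z_k\|^2-V_k+\tfrac14\|g_k\|^2\\
+\tfrac{k+\beta}\beta(U_k-U_{k+1}).
\end{multline*}
For $\Phi_k:=\frac s4\|z_k\|^2+\frac k\beta U_k$, this reads
\[
\theta_k\Phi_{k+1}\le\Phi_k+\frac{s+1}{4(s-1)}\|g_k\|^2 .
\]

We have $\theta_0=\beta$, and $(1+1/k)^{\beta-1}\le\theta_k\le1$ for $k\ge1$. Hence $\prod_{k<K}\theta_k\ge\beta K^{\beta-1}$. Also, $\|z_0\|\le R$ by \eqref{eq:smooth2} and \eqref{eq:star}, and \eqref{eq:descent} gives $\sum_k\|g_k\|^2\le s^2V_0/(1-L/2)$, where $V_0\le(s^2-1)R^2/2$. Therefore
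\[
\beta K^{\beta-1}\Phi_K\le\Big(\frac s4+\frac{s^2(s+1)^2}{8(1-L/2)}\Big)R^2\le AR^2 .
\]
It follows that $V_K\le U_K\le AR^2K^{-\beta}$ and, since $s\beta\ge1$, that $\|z_K\|^2\le4AR^2K^{1-\beta}$. Finally, $\|y_K-y^\star\|\le\|z_K\|+\sqrt{V_K}$.
\end{proof}

The depth of a layer is known in advance, so the damping may depend on it. Damping the early steps more heavily restores the rate of LM while keeping every row of $J_c$.

\begin{theorem}\label{thm:taper}
Under Assumptions~\ref{as:convex}--\ref{as:lip}, let $\Lambda=\max\{L,8G^2\}$ and run \name\ with
\[
\varepsilon_k=\Lambda\log\frac{eK}{k+1},\qquad0\le k<K .
\]
Then $V_K\le4\Lambda R^2/K$ and $\|y_K-y^\star\|\le2R$.
\end{theorem}
\begin{proof}
The mean of $\varepsilon_0,\dots,\varepsilon_k$ is at most $\varepsilon_k+\Lambda\le2\varepsilon_k$, so $T_k\ge(k+1)/(2\varepsilon_k)$. The reciprocals of the integers in $(Ke^{-i},Ke^{1-i}]$ sum to at most $2$. Hence
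\[
\sum_{k<K}\frac1{T_k\varepsilon_k^3}\le\sum_{k<K}\frac2{(k+1)\varepsilon_k^2}\le\frac4{\Lambda^2}\sum_{i\ge1}\frac1{i^2}\le\frac8{\Lambda^2}.
\]
Since $\|H_k\delta_k\|\le G^2\|g_k\|/\varepsilon_k$, Lemma~\ref{lem:drift} and Cauchy-Schwarz give $\Psi_K\le R+4G^2\Psi_K/\Lambda$. Thus $\Psi_K\le2R$, and $T_{K-1}\ge K/(2\Lambda)$ finishes the proof.
\end{proof}

\section{Worst-Case Construction}\label{sec:lower}
We now show that both exponents of Theorem~\ref{thm:upper} are attained by convex constraints. The satisfied constraints are disks on disjoint pairs of coordinates. We first choose a trajectory and then fit one violated constraint to it, following the interpolation approach to worst-case analysis \cite{taylor}.

Normalize $\varepsilon=1$, fix $\bar s$, and suppose $1<s\le\bar s$. Up to the end of the proof of Theorem~\ref{thm:lower}, $C$ and the constants in $O(\cdot)$ depend only on $\bar s$. Put
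\[
\nu=\frac{s-1}{s+1},\qquad\lambda=\frac1\nu .
\]
Then $\nu^2=1-\beta$, $s(1-\nu)=1+\nu$, $\lambda G^2\le C$, and $1<\lambda\le C(\lambda-1)$.

\subsection{A Loop Inside One Disk}
A disk constraint resists radial motion but not tangential motion. We construct a planar loop that leaves the origin tangentially, passes through the center $e_2=(0,1)$ of the disk, and returns radially. It thus moves away from the origin in the free direction and comes back in the resisted one.

Call $f:\R\to\R^2$ \emph{$B$-tame} if
\[
|f_1(t)|\le Be^t\mathbf 1_{t\le0},\qquad|f_2(t)|\le B\min\{e^{2t},e^{-t}\}.
\]
Integrating each coordinate shows that, if $f$ is $B$-tame and $\tilde f$ is $\tilde B$-tame,
\begin{equation}\label{eq:tame}
\int|f(\sigma)^\top\tilde f(\sigma+\tau)|\,d\sigma\le2B\tilde Be^{-|\tau|}.
\end{equation}
For an angle $\vartheta$, write $a=(\sin\vartheta,-\cos\vartheta)$, $a^\perp=(\cos\vartheta,\sin\vartheta)$, and $P=aa^\top$.

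\begin{lemma}\label{lem:loop}
There are a nondecreasing $C^1$ angle $\vartheta:\R\to(0,\pi]$ and a $C^2$ curve $\gamma:\R\to\R^2$ such that:
\begin{enumerate}
\item[(i)] $\gamma'=(I-2P)\gamma$, and $\gamma(t)=e^{-t}e_2$ for $t\ge0$;
\item[(ii)] $e^{\nu t}\gamma(t)-e_2$ is a nonzero multiple of $a(t)$ for $t\ne0$;
\item[(iii)] $\gamma_1$, $\gamma_2$, $\gamma^\top a$, and $\gamma^\top a^\perp$ are nonnegative;
\item[(iv)] $\gamma$, $\gamma'$, and $\gamma''$ are $C$-tame. If $f$ is $B$-tame, then $Pf$, $P'f$, and $f(\cdot+h)$ for $0\le h\le1$ are $CB$-tame.
\end{enumerate}
\end{lemma}
\begin{proof}
For $0<\vartheta\le\pi$, define
\[
W(\vartheta)=\frac1s\int_0^\vartheta(\sin x)^{1/s-1}dx,\qquad
\varrho(\vartheta)=\frac{(\sin\vartheta)^{1/s}}{W(\vartheta)} .
\]
The number $\varrho$ is the mean of $\cos x$ on $[0,\vartheta]$ with weight $(\sin x)^{1/s-1}$. Hence $\max\{0,\cos\vartheta\}<\varrho<1$ for $\vartheta<\pi$. Comparing $\sin x$ with $x$ and with $2x/\pi$ gives $W(\vartheta)\ge\vartheta^{1/s}$ and $W(\pi)\le\pi$.

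For $t<0$, define $\vartheta(t)$ by $W(\vartheta)=W(\pi)e^{(1-\nu)t}$ and put $\Gamma=e_2+\varrho a$. For $t\ge0$, put $\vartheta=\pi$ and $\Gamma=e^{-(1-\nu)t}e_2$. Both are continuous at $0$. Let $\gamma=e^{-\nu t}\Gamma$, so that (ii) holds. For $t<0$,
\begin{gather*}
\vartheta'=(1+\nu)W(\vartheta)(\sin\vartheta)^{1-1/s}=(1+\nu)\frac{\sin\vartheta}\varrho,\\
\frac{d\varrho}{d\vartheta}=-\frac{\varrho(\varrho-\cos\vartheta)}{s\sin\vartheta}.
\end{gather*}
In particular $\vartheta'\to0$ as $t\uparrow0$, so $\vartheta$ is $C^1$. We have $\Gamma^\top a=\varrho-\cos\vartheta\ge0$ and $\Gamma^\top a^\perp=\sin\vartheta\ge0$. Consequently
\[
\Gamma'=-(1-\nu)P\Gamma+(1+\nu)(I-P)\Gamma .
\]
The same equation holds for $t\ge0$. This proves (i) and shows that $\gamma$ is $C^2$.

For $t<0$, the formula $\Gamma=(\varrho\sin\vartheta,1-\varrho\cos\vartheta)$ gives $0\le\Gamma_1\le\vartheta$ and $0\le\Gamma_2\le\vartheta^2$, which completes (iii). The bounds on $W$ give $\vartheta,\vartheta'\le Ce^{(1+\nu)t}$, so $\gamma$ is $C$-tame. The off-diagonal entries of $P$ and all entries of $P'$ are at most $Ce^t\mathbf 1_{t\le0}$ in absolute value. This proves the claims about $Pf$ and $P'f$, and the claim about shifts is immediate. By (i), $\gamma'$ and $\gamma''$ are $C$-tame.
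\end{proof}

\subsection{Superposition of Loops}
We run many loops with different delays, at first a continuum of them. Let $\mathcal H=L^2(\R;\R^2)$, with Lebesgue measure divided by $\int\|\gamma\|^2\in[\frac12,C]$. Define
\[
u_t(\sigma)=\gamma(t+\sigma),\qquad Y_t=e^{\nu t}u_t .
\]
The curve $u_t$ is a screw line in the sense of \cite{screw}, and the iterates will lie on the expanding spiral $Y_t$. Since $I-2P$ is orthogonal, integration by parts gives
\begin{gather*}
\|u_t\|=\|u_t'\|=1,\quad\ip{u_t}{u_t''}=-1,\\
\ip{u_t}{u_t'}=\ip{u_t'}{u_t''}=0 .
\end{gather*}
Also $\|u_t''\|\le C$. Checking the ranges of $P$ and $I-P$ separately gives
\begin{equation}\label{eq:normal}
-\tfrac\lambda s(I+G^2P)(\nu\gamma+\gamma')=\gamma-\lambda\gamma'.
\end{equation}
To drive the motion $Y_t'$ against the disks, the violated constraint must therefore have normal $u_t-\lambda u_t'$. Lemma~\ref{lem:kernel} will show that such normals are compatible with convexity.

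\begin{lemma}\label{lem:kernel}
For $\tau\ge0$,
\[
\ip{u_t-\lambda u_t'}{u_{t+\tau}}\le e^{-\tau}\max\{1-(\lambda-1)\tau,\,1-\lambda\}.
\]
For $\tau\le0$, the left side is at most $1+\lambda|\tau|$.
\end{lemma}
\begin{proof}
By translation, take $t=0$. The second claim follows from $|\ip{u_0'}{u_\tau}|=|\ip{u_0'}{u_\tau-u_0}|\le|\tau|$.

For the first, put $F(\tau)=e^\tau\ip{u_0}{u_\tau}$, which is nonnegative by Lemma~\ref{lem:loop}(iii). Integration by parts gives
\[
F'(\tau)=\ip{u_0-u_0'}{e^\tau u_\tau}.
\]
The vector $(u_0-u_0')(\sigma)$ is a nonnegative multiple of $a(\sigma)$. The $\tau$-derivative of $e^\tau u_\tau(\sigma)$ is a nonnegative multiple of $a^\perp(\sigma+\tau)$. For $\tau\ge0$,
\[
a(\sigma)^\top a^\perp(\sigma+\tau)=\sin(\vartheta(\sigma)-\vartheta(\sigma+\tau))\le0 .
\]
Hence $F$ is concave on $[0,\infty)$. Since $F\ge0$ and $F(0)=F'(0)=1$, we get $0\le F'\le1$ and $F\ge1+\tau F'$. Therefore
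\begin{align*}
e^\tau\ip{u_0-\lambda u_0'}{u_\tau}&=\lambda F'-(\lambda-1)F\\
&\le\lambda F'-(\lambda-1)(1+\tau F').
\end{align*}
The last expression is affine in $F'$, so it is largest at $F'=0$ or $F'=1$.
\end{proof}

\subsection{Exact Discrete Steps}
We next replace the velocity by steps from $Y_t$ to $Y_{t+h}$. We also weaken each disk slightly, to leave room for the violated constraint in the Lipschitz constant. Let $0<\ell\le\min\{1,G^2\}$ and $\eta>0$. Put $h_0=\eta^2\ell\nu$, take $0<h_*<h_0$, and define
\begin{align*}
\omega(\sigma)&=\eta\,(e^{-|\sigma|}+h_*/h_0),\\
M_t(\sigma)&=I+G^2(1-\omega(\sigma))P(t+\sigma).
\end{align*}

\begin{lemma}\label{lem:discrete}
There is $\eta\in(0,1/(4\bar s)]$, depending only on $\bar s$, with the following property. There exist $t_*>0$, a $C^1$ function $h$ on $[0,t_*]$ decreasing from $h_0$ to $h_*$, and $q_t\in\mathcal H$ such that, with $\rho_t=\ip{q_t}{Y_t}$ and $h=h(t)$:
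\begin{enumerate}
\item[(a)] $M_t(Y_{t+h}-Y_t)=-\ip{q_t}{Y_{t+h}}\,q_t$ at every $\sigma$, and $\ip{q_t}{Y_{t+h}}>0$;
\item[(b)] $-3\lambda\le h'/h\le-\lambda$ and $\|Y_t\|^2\ge(h_0/h)^{\nu^2}/C$;
\item[(c)] $\rho_t>0$ and $\frac12s\nu h<\rho_t^2/\|Y_t\|^2<2s\nu h$;
\item[(d)] $\|q_t\|^2<\ell/8$ and $\|q_t/\sqrt\omega\|^2<G^2/4$;
\item[(e)] $\ip{q_t}{Y_{t'}}<\rho_{t'}(1-\|q_t-q_{t'}\|^2/\ell)$ for $t\ne t'$.
\end{enumerate}
\end{lemma}
\begin{proof}
The constants below do not depend on $\eta$, which we decrease finitely many times.

\emph{The discrete normal.} For now let $t\ge0$ and $h\in[h_*,h_0]$ vary independently. Put $\xi=\eta(h/h_0+e^{-t/2})$, so that $\lambda h\le\xi\le2\eta$. Define
\[
v(t,h)=-\frac{\lambda e^{-\nu t}}{sh}M_t(Y_{t+h}-Y_t).
\]
Let $f=\nu\gamma+\gamma'$ and $f_h=\int_0^1e^{\nu hx}f(\cdot+hx)\,dx$, so that $v=-\frac\lambda sM_tf_h(t+\cdot)$. By Lemma~\ref{lem:loop}(iv), $f_h$, $f_h'$, and $\partial_hf_h$ are $C$-tame, and $f_h-f$ is $Ch$-tame. Thus $v$ is $C^1$ into $\mathcal H$, and $v$, $\partial_tv$, $\partial_hv$ have norm $O(\lambda)$.

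By \eqref{eq:normal}, $v=u_t-\lambda u_t'+E$, where $E=E_1+E_2$ and
\begin{align*}
E_1(\sigma)&=-\tfrac\lambda s\big[(I+G^2P)(f_h-f)\big](t+\sigma),\\
E_2(\sigma)&=\tfrac{\lambda G^2}s\,\omega(\sigma)\,[Pf_h](t+\sigma).
\end{align*}
Since $|\sigma|+|t+\sigma|\ge t$, we have $\|E_1\|+\|E_2\|=O(\xi)$. As a function of $t+\sigma$, $E$ is $C\eta$-tame, so \eqref{eq:tame} gives
\begin{equation}\label{eq:far}
|\ip{E}{u_{t+\tau}}|\le C\eta e^{-|\tau|}.
\end{equation}
Moreover, $\partial_tE=\partial_\sigma E-(\omega'/\omega)E_2$ and $|\omega'|\le\omega$. Integration by parts then gives, for every $t'$,
\begin{equation}\label{eq:parts}
|\ip{\partial_tE}{u_{t'}}|+|\ip{\partial_tE}{u'_{t'}}|=O(\xi).
\end{equation}

Let $\chi(t,h)=e^{\nu h}\ip{v}{u_{t+h}}$. The contribution of $u_t-\lambda u_t'$ to $\chi$ does not depend on $t$. The estimates above therefore yield
\begin{gather*}
\ip v{u_t}=1+O(\xi),\qquad\ip{\partial_tv}{u_t}=\lambda+O(\xi),\\
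|\chi-1|+|\partial_t\chi|+|h\,\partial_h\chi|+\|h\,\partial_hv\|=O(\xi).
\end{gather*}
Set $\theta=\sqrt{s\nu h/\chi}$ and $q=\theta v$. Then (a) holds by the definitions, and (c) holds for small $\eta$.

\emph{The step length.} We choose $h(t)$ so that $q_t=q(t,h(t))$ satisfies
\begin{equation}\label{eq:tangent}
\ip{q_t'}{u_t}=0 .
\end{equation}
Written out, this condition is
\begin{multline*}
\frac{h'}h\Big[\frac{\ip v{u_t}}2\Big(1-\frac{h\,\partial_h\chi}\chi\Big)+\ip{h\,\partial_hv}{u_t}\Big]\\
=\frac{\partial_t\chi}{2\chi}\ip v{u_t}-\ip{\partial_tv}{u_t}.
\end{multline*}
The bracket is $\frac12+O(\xi)$ and the right side is $-\lambda+O(\xi)$. Both are continuous. By Peano's theorem, a solution with $h(0)=h_0$ exists until it reaches $h_*$ at a finite time $t_*$. Along it,
\begin{equation}\label{eq:rates}
\frac{h'}h=-2\lambda(1+O(\xi)),\qquad\frac{\theta'}\theta=-\lambda(1+O(\xi)).
\end{equation}
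This gives the first part of (b). It follows that $h\le h_0e^{-t}$ and $\xi\le2\eta e^{-t/2}$. Integrating \eqref{eq:rates} gives $\log(h_0/h)\le2\lambda t+C\lambda$. Multiplying by $\nu^2$ proves the rest of (b).

We have $(\lambda\theta)^2\le C\eta^2\ell e^{-t}$. Pointwise, $\|q_t(\sigma)\|\le C\lambda\theta e^{-|t+\sigma|}$ and $1/\omega(\sigma)\le e^{t+|t+\sigma|}/\eta$. Hence $\|q_t\|^2\le C\eta^2\ell$ and $\|q_t/\sqrt\omega\|^2\le C\eta\ell$, which gives (d). Also $\|q_t'\|\le C\lambda^2\theta$. With $\tau=t'-t$ and $x=\lambda\tau$, we obtain
\begin{equation}\label{eq:qlip}
\|q_t-q_{t'}\|^2\le C\eta^2\ell\min\{1,x^2\}.
\end{equation}

\emph{The inequality (e).} Let $Q=\ip{q_t}{u_{t'}}/\ip{q_{t'}}{u_{t'}}$. By \eqref{eq:qlip}, it suffices to prove
\begin{equation}\label{eq:margin}
1-Q\ge\min\{1,x^2\}/C .
\end{equation}

Suppose first that $|x|\le x_0\le1$, and let $t_1,t_2$ lie between $t$ and $t'$. Then $\|u'_{t_1}-u'_{t_2}\|\le Cx_0/\lambda$. Evaluating $v$ at $(t_1,h(t_1))$ and using \eqref{eq:parts}, we get
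\begin{align*}
\ip v{u'_{t_2}}&=-\lambda+O(x_0+\eta),\\
\ip{\partial_tv}{u'_{t_2}}&=1+O(x_0+\eta).
\end{align*}
Also $\|h'\partial_hv\|=O(\lambda\eta)$. By \eqref{eq:rates}, we can fix $x_0>0$, depending only on $\bar s$, so that $\ip{q'_{t_1}}{u'_{t_2}}\ge\lambda^2\theta(t')/C$ for all small $\eta$. Now \eqref{eq:tangent} gives, for either sign of $\tau$,
\begin{align*}
\ip{q_{t'}-q_t}{u_{t'}}&=\int_t^{t'}\!\!\int_{t_1}^{t'}\ip{q'_{t_1}}{u'_{t_2}}\,dt_2\,dt_1\\
&\ge\theta(t')x^2/C .
\end{align*}
This proves \eqref{eq:margin} for $|x|\le x_0$.

For the other cases we use Lemma~\ref{lem:kernel}, \eqref{eq:far}, and $\theta(t)/\theta(t')=e^{x(1+O(\eta))}$. If $x\le-x_0$, then
\[
Q\le(1+C\eta)\,e^{-(1-C\eta)|x|}(1+|x|+C\eta).
\]
As $\eta\to0$, this bound tends uniformly to $e^{-|x|}(1+|x|)$, which is at most $e^{-x_0}(1+x_0)<1$.

If $x\ge x_0$, put $z=(\lambda-1)\tau$, so that $x/C\le z\le x$. Then
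\[
\ip{q_t}{u_{t'}}\le\theta(t)e^{-\tau}\big(\max\{1-z,1-\lambda\}+C\eta\big).
\]
For $z\ge2$ and small $\eta$ this is negative, because $\lambda-1\ge1/C$. For $x_0/C\le z\le2$ it gives $Q\le e^z\max\{1-z,0\}+C\eta$, and the first term is at most $1-1/C$ on that interval. This proves \eqref{eq:margin} in every case.
\end{proof}

\subsection{The Matching Lower Bound}
It remains to pass to finitely many disks and to build the violated constraint.

\begin{theorem}\label{thm:lower}
For every $\bar s>1$ there is $\kappa>0$ with the following property. Let $L,G,\varepsilon,R>0$ satisfy $s\le\bar s$, put $\ell=\min\{L,G^2,\varepsilon\}$, and let $K\ge\varepsilon/\ell$ be an integer. There are a system with $n,m=O(K^2)$ and a point $y_0$ satisfying Assumptions~\ref{as:convex}--\ref{as:lip}, with $0\in S$ and $\|y_0\|=R$, on which \name\ gives
\begin{align*}
\dist(y_K,S)^2&\ge\kappa R^2(\ell K/\varepsilon)^{1-\beta},\\
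V_K&\ge\kappa\,\frac{\varepsilon R^2}K(\ell K/\varepsilon)^{1-\beta}.
\end{align*}
All constraints but one are disk constraints that hold strictly at every iterate. The set $S$ is compact with nonempty interior. On all of $\R^n$, $V$ is $(\ell+G^2)$-smooth and satisfies the P\L\ condition with $\mu=\varepsilon/(160K)$.
\end{theorem}
\begin{proof}
Normalize $\varepsilon=1$. We may also take $R=1$, since replacing $c(y)$ by $Rc(y/R)$ and scaling the bounds preserves all the constants. Take $\eta$ from Lemma~\ref{lem:discrete} and put $h_*=\lambda/(16sK)$, so that $\mu=s\nu h_*/10$. Suppose that $h_*<h_0$. We treat the other case at the end.

Let $t_0=0$ and $t_{j+1}=t_j+h_j$, where $h_j=h(t_j)$. Let $N$ be the largest index at most $K$ with $t_N\le t_*$.

\emph{Finitely many disks.} The mean of an integrable $\R^d$-valued function under a probability measure is a convex combination of at most $d+1$ of its values \cite{richter,bayer}. Apply this on $\R\setminus\{-t_0,\dots,-t_N\}$, after dividing the integrands by a positive probability density. We obtain $O(K^2)$ nodes $\sigma_i$ and weights $w_i>0$ that reproduce all inner products among the $Y_{t_j}$ and $q_{t_j}$, and all the numbers $\|q_{t_j}/\sqrt\omega\|^2$, for $j\le N$.

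Define $y_j,q_j\in\R^n$ by their planar blocks
\[
y_j^{(i)}=\sqrt{w_i}\,Y_{t_j}(\sigma_i),\qquad q_j^{(i)}=\sqrt{w_i}\,q_{t_j}(\sigma_i).
\]
The conclusions of Lemma~\ref{lem:discrete} hold for these vectors, with $M_j=\operatorname{diag}_i(M_{t_j}(\sigma_i))$ and $\rho_j=q_j^\top y_j$.

For small $\zeta>0$, let $\phi(z)=z$ for $z\ge\zeta$ and $\phi(z)=(z^2+\zeta^2)/(2\zeta)$ for $0\le z\le\zeta$. With $o_i=\sqrt{w_i}\,e^{-\nu\sigma_i}e_2$, define
\[
c_i(y)=G\sqrt{1-\omega(\sigma_i)}\;\phi(\|y^{(i)}-o_i\|),\qquad i\ge1 .
\]
These functions are convex and $C^1$. By Lemma~\ref{lem:loop}(ii), $y_j^{(i)}-o_i$ is a nonzero multiple of $a(t_j+\sigma_i)$. So for small $\zeta$,
\begin{equation}\label{eq:metric}
I+\sum_{i\ge1}\nabla c_i(y_j)\nabla c_i(y_j)^\top=M_j .
\end{equation}

For $j<N$, multiply $q_j$ by the positive root $\alpha$ of $\alpha(\alpha\,q_j^\top y_{j+1}-\zeta)=q_j^\top y_{j+1}$, and keep the names $q_j$ and $\rho_j=q_j^\top y_j$. Then (a) becomes
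\begin{equation}\label{eq:exact}
(M_j+q_jq_j^\top)(y_{j+1}-y_j)=-(\rho_j-\zeta)q_j .
\end{equation}
The factors tend to $1$ as $\zeta\to0$, so the finitely many strict inequalities (c)--(e) persist. Fix such a $\zeta$ with $\zeta<\min_j\rho_j$ and $\zeta\le\sqrt\mu/4$.

\emph{The violated constraint.} Let $\mathcal Q$ consist of $q_0,\dots,q_N$ and the closed ball of radius $\sqrt\mu$ about $0$. Every $q\in\mathcal Q$ satisfies
\begin{equation}\label{eq:Q}
\|q\|^2\le\frac\ell8,\qquad\sum_i\frac{\|q^{(i)}\|^2}{\omega(\sigma_i)}\le\frac{G^2}4 .
\end{equation}
For the $q_j$ this is (d). For the ball it follows from $\mu\le\mu/\inf\omega\le s\nu^2\eta\ell/10\le\ell/10$.

Lift each $q\in\mathcal Q$ to $\hat q=(q,\sqrt{\ell-\|q\|^2})\in\R^{n+1}$. The lifts generate a closed convex cone $\mathcal C$. Define
\[
\rho(y)=\max\{p^\top(y,0):p\in\mathcal C,\ \|p\|^2\le\ell\}.
\]
This function is convex and positively homogeneous, and $\rho(y)\ge\sqrt\mu\|y\|$. It equals $\sqrt\ell$ times the distance from $(y,0)$ to the polar cone of $\mathcal C$. Hence $\frac12\rho^2$ is $\ell$-smooth and $\rho$ is $C^1$ away from $0$. Each lift has last coordinate at least $\sqrt\ell/2$, so the coefficients expressing an admissible $p$ in terms of lifts sum to at most $2$. Thus $\nabla\rho\in2\operatorname{conv}\mathcal Q$.

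The last coordinate of $\hat q$ is $1$-Lipschitz in $q$ when $\|q\|^2\le\ell/8$. For $q\in\mathcal Q$ this gives
\[
\hat q^\top\hat q_j/\ell\ge1-\|q-q_j\|^2/\ell\ge\tfrac12 .
\]
It follows that $q^\top y_j\le\rho_j\,\hat q^\top\hat q_j/\ell$. Indeed, this is an equality for $q=q_j$. It follows from (e) for the other $q_i$, and for the ball from $\sqrt\mu\|y_j\|\le\rho_j/2$, a consequence of (c). Every admissible $p$ therefore satisfies
\[
p^\top(y_j,0)\le\rho_j\,p^\top\hat q_j/\ell\le\rho_j,
\]
with equality at $p=\hat q_j$. Hence $\rho(y_j)=\rho_j$ and $\nabla\rho(y_j)=q_j$.

The violated constraint is $c_0:=\phi(\rho)\le\zeta$. It is convex and $C^1$, and its energy is $\tilde V=\frac12\mathrm{ReLU}(\rho-\zeta)^2$. Both $\tilde V$ and $\frac12\rho^2-\tilde V$ are convex, so $\tilde V$ is $\ell$-smooth. Set all lower bounds to $0$. Choose finite upper bounds for the disks so that they hold strictly on the compact set $\{\tilde V\le\tilde V(y_0)\}$.

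\emph{The assumptions.} Assumptions~\ref{as:convex} and~\ref{as:smooth} now hold, and $S=\{\rho\le\zeta\}$. The disks act on disjoint blocks, so they add a $G^2$-smooth term to $\tilde V$. By \eqref{eq:Q} and Cauchy-Schwarz, for all $y$ and $v$,
\begin{align*}
(\nabla c_0(y)^\top v)^2&\le G^2\sum_i\omega(\sigma_i)\|v^{(i)}\|^2,\\
\sum_{i\ge1}(\nabla c_i(y)^\top v)^2&\le G^2\sum_i(1-\omega(\sigma_i))\|v^{(i)}\|^2 .
\end{align*}
Adding these gives Assumption~\ref{as:lip}. For $y\notin S$, the point $\zeta y/\rho(y)$ is feasible and lies within $(\rho(y)-\zeta)/\sqrt\mu$ of $y$. Thus
\begin{equation}\label{eq:growth}
V(y)\ge\tfrac\mu2\dist(y,S)^2 .
\end{equation}
By \eqref{eq:star}, $\|\nabla V(y)\|\dist(y,S)\ge2V(y)$, and the P\L\ condition follows.

\emph{The last iterate.} By \eqref{eq:metric} and \eqref{eq:exact}, the points $y_0,\dots,y_N$ solve \eqref{eq:step}, so they are the \name\ iterates. We claim that
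\begin{equation}\label{eq:end}
h_N\le\lambda/K,\qquad\|y_K\|\ge\|y_N\|/2 .
\end{equation}
By (b), $1/h_{j+1}\ge e^{\lambda h_j}/h_j\ge1/h_j+\lambda$, which proves the claim if $N=K$. If $N<K$, then $t_*-t_N<h_N$, so (b) gives $h_N\le e^{3\lambda h_0}h_*\le2h_*$. By (c), $V_N\le\|y_N\|^2/(8K)$. Applying \eqref{eq:descent} with $\ell\le1$ in place of $L$ gives $\sum_{k\ge N}\|\delta_k\|^2\le2V_N$. Hence
\[
\|y_K-y_N\|\le\sqrt{2KV_N}\le\|y_N\|/2,
\]
which proves \eqref{eq:end}. Using (b) and $x^x\ge e^{-1/e}$, we get
\[
\|y_N\|^2\ge(\eta^2\nu^2\ell K)^{\nu^2}/C\ge(\ell K)^{1-\beta}/C .
\]
The set $S$ lies in the ball of radius $\zeta/\sqrt\mu\le1/4$, and $\|y_N\|\ge1$. So $\dist(y_K,S)\ge\|y_N\|/4$, and \eqref{eq:growth} gives the bound on $V_K$.

Finally, suppose $h_*\ge h_0$. Then $\ell K\le C\lambda^2$, so $(\ell K)^{\nu^2}\le C$. Take $n=1$, $y_0=1$, $\rho(y)=\sqrt\mu|y|$, $\zeta=\sqrt\mu/4$, and no disks. The assumptions hold because $\mu\le\ell$. Since $V_0\le1/(8K)$, the preceding argument with $N=0$ gives $\dist(y_K,S)\ge1/4$, which suffices.
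\end{proof}

When $L\ge2G^2$, these systems are globally $L$-smooth, so the local form of Assumption~\ref{as:smooth} is not the cause of the slowdown.

\subsection{Consequences for Depth and Accuracy}
Fix $L$, $G$, and $R$. Let $\mathcal W_K(\varepsilon)$ be the supremum of $V_K$ for \name\ over all dimensions, all systems satisfying Assumptions~\ref{as:convex}--\ref{as:lip}, and all starts with $\dist(y_0,S)\le R$.

\begin{corollary}\label{cor:tuned}
As $K\to\infty$, $\mathcal W_K(\varepsilon)=\Theta(K^{-\beta})$ for each fixed $\varepsilon>L/2$, and
\[
\inf_{\varepsilon>L/2}\mathcal W_K(\varepsilon)=\Theta\big(\sqrt{\log K}/K\big).
\]
\end{corollary}
\begin{proof}
The first claim follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}. For the second, let constants depend on $L$, $G$, and $R$. For all $\varepsilon>L/2$, the number $s$ is bounded, $1-\beta=\Theta(\varepsilon^{-2})$, and $\ell\ge\ell_0:=\min\{L/2,G^2\}$. Theorem~\ref{thm:upper} with $\varepsilon=L\sqrt{\log K}$ gives the upper bound.

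If $\varepsilon\le\ell_0\sqrt K$, then Theorem~\ref{thm:lower} and $e^x\ge\sqrt x$ give
\[
\mathcal W_K(\varepsilon)\ge\frac\varepsilon{CK}\exp\Big(\frac{\log K}{C\varepsilon^2}\Big)\ge\frac{\sqrt{\log K}}{C'K}.
\]
For larger $\varepsilon$, apply Theorem~\ref{thm:lower} at depth $K'=\max\{K,\lceil\varepsilon/\ell_0\rceil\}$. Since $V_k$ is nonincreasing, $\mathcal W_K(\varepsilon)\ge\varepsilon/(CK')\ge1/(C'\sqrt K)$.
\end{proof}

For convex constraints, the next result replaces the factor $O(\mu^{-1/2})$ of \cite{bae,screened} by the exact order.

\begin{corollary}\label{cor:amplify}
Fix $L$, $G$, and $\varepsilon>L/2$. Consider \name\ on all systems, of any dimension, that satisfy Assumptions~\ref{as:convex}--\ref{as:lip} and the $\mu$-P\L\ condition. As $\mu\to0$, the supremum of $\|y_K-y^\star\|/\|y_0-y^\star\|$ over these systems, all depths, and all feasible $y^\star\ne y_0$ is $\Theta(\mu^{-(1-\beta)/2})$.
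\end{corollary}
\begin{proof}
Normalize $\varepsilon=1$. Theorem~\ref{thm:lower} with $K=\lfloor1/(160\mu)\rfloor$ gives the lower bound. Theorem~\ref{thm:upper} gives the upper bound for depths up to $N=\lceil1/\mu\rceil$. By \eqref{eq:descent} and the P\L\ condition,
\[
V_k-V_{k+1}\ge\|g_k\|^2/A\ge\|\delta_k\|\sqrt{2\mu V_k}/A .
\]
Hence $\|\delta_k\|\le A\sqrt{2/\mu}\,(\sqrt{V_k}-\sqrt{V_{k+1}})$. The steps after $N$ therefore have total length at most $A\sqrt{2V_N/\mu}$, which is $O(R\mu^{-(1-\beta)/2})$ by Theorem~\ref{thm:upper}.
\end{proof}

\section{Conclusion}
On convex problems, keeping satisfied constraints in the Jacobian has a polynomial worst-case cost. With constant damping above $L/2$, \name\ has the exact dimension-free exponent $\beta<1$, and its output can be much farther from the feasible set than its input. LM with $\varepsilon\ge8L$ avoids both effects, as does \name\ with a logarithmically decreasing damping. These results concern feasibility and displacement, and do not assess the objective value reached after training. Our examples grow with the depth, and we do not bound the Lipschitz constant of their Jacobians uniformly in $K$. It remains open to find the exact rate for a fixed number of constraints or a fixed Lipschitz constant of $J_c$, and to decide whether LM keeps the rate $O(1/K)$ for $L/2<\varepsilon<8L$.

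\begin{thebibliography}{99}
\bibitem{hardnet} Y. Min and N. Azizan, ``HardNet: Hard-constrained neural networks with universal approximation guarantees,'' arXiv:2410.10807, 2024.
\bibitem{dc3} P. L. Donti, D. Rolnick, and J. Z. Kolter, ``DC3: A learning method for optimization with hard constraints,'' in \emph{Proc. ICLR}, 2021.
\bibitem{hardnetpp} A. Goertzen, K. Alim, Y. Min, and N. Azizan, ``HardNet++: Nonlinear constraint enforcement in neural networks,'' arXiv:2604.19669, 2026.
\bibitem{snarenet} Y.-C. Chu, A. Boukas, and M. Udell, ``SnareNet: Flexible repair layers for neural networks with hard constraints,'' arXiv:2602.09317, 2026.
\bibitem{levenberg} K. Levenberg, ``A method for the solution of certain non-linear problems in least squares,'' \emph{Quart. Appl. Math.}, vol. 2, pp. 164--168, 1944.
\bibitem{screened} A. Goertzen, J. Bae, and N. Azizan, ``Scaling up nonlinear constraint enforcement in neural networks via adaptive screening,'' arXiv:2611.41793, 2026.
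\bibitem{bae} J. Bae and N. Azizan, ``When does constraint enforcement preserve expressivity?'' preprint, 2026, as reported in \cite{screened}.
\bibitem{combettes} P. L. Combettes and B. C. V\~u, ``Variable metric quasi-Fej\'er monotonicity,'' \emph{Nonlinear Anal.}, vol. 78, pp. 17--31, 2013.
\bibitem{bonettini} S. Bonettini and M. Prato, ``New convergence results for the scaled gradient projection method,'' \emph{Inverse Problems}, vol. 31, 095008, 2015.
\bibitem{nesterov} Y. Nesterov, \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{lessard} L. Lessard, B. Recht, and A. Packard, ``Analysis and design of optimization algorithms via integral quadratic constraints,'' \emph{SIAM J. Optim.}, vol. 26, pp. 57--95, 2016.
\bibitem{taylor} A. B. Taylor, J. M. Hendrickx, and F. Glineur, ``Smooth strongly convex interpolation and exact worst-case performance of first-order methods,'' \emph{Math. Program.}, vol. 161, pp. 307--345, 2017.
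\bibitem{screw} J. von Neumann and I. J. Schoenberg, ``Fourier integrals and metric geometry,'' \emph{Trans. Amer. Math. Soc.}, vol. 50, pp. 226--251, 1941.
\bibitem{richter} H. Richter, ``Parameterfreie Absch\"atzung und Realisierung von Erwartungswerten,'' \emph{Bl\"atter der DGVM}, vol. 3, pp. 147--162, 1957.
\bibitem{bayer} C. Bayer and J. Teichmann, ``The proof of Tchakaloff's theorem,'' \emph{Proc. Amer. Math. Soc.}, vol. 134, pp. 3035--3040, 2006.
\end{thebibliography}

\end{document}
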